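# Finite-Sample Valid and Efficient Survival Model Comparison Without Target Outcomes: A Sharp Hölder Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A hospital without outcomes for its own patients can still bound the Brier-risk difference between two survival predictors, using censored source data and a bounded shift in conditional log-odds. Existing confidence limits for these bounds need correct working models and large samples. We determine when both requirements can be removed at no first-order cost. We assume conditionally independent censoring and a source hazard that is Hölder continuous in a $d$-dimensional patient profile, with known exponent $s\le1$ and known constant. For each endpoint we construct a confidence limit with at least nominal coverage at every sample size, for all profile distributions and censoring laws. If $s\ge d/2$, which includes hazards that are Lipschitz in the two predictions, the limit is also semiparametrically efficient at every law satisfying positivity. If $d/4<s<d/2$, it is efficient when, in addition, the profile densities are bounded above and below and the inverse-probability weights have Hölder exponent above $d/2-s$. Coverage does not depend on these additional conditions. If $s\le d/4$ and the predictors differ, no valid limit is efficient at any law with positivity, such densities, and a hazard interior to the model. The efficiency results are pointwise in the law, and the construction attaining them has very large constants.

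## 1. Introduction

A hospital choosing between two prognostic models may wait years for its own survival outcomes. Choi, Kim and Kim (2026) showed what can be learned in the meantime. They allowed the conditional log-odds of survival to differ from those in a source cohort by at most $\gamma$, and derived the sharp identified set $[L_\gamma,U_\gamma]$ for the candidate-minus-reference Brier risk. The candidate is supported when an upper confidence limit for $U_\gamma$ is negative. Their limits require correct outcome and censoring models, and with 114 source patients their simulated coverage was about 0.85 at nominal level 0.95. They left nuisance-robust inference and finite-sample calibration open.

Related sensitivity analyses also rest on large-sample arguments and estimated nuisance functions (Steingrimsson et al., 2024; Dorn, Guo and Kallus, 2025; Baitairian et al., 2026). Intervals that combine guaranteed coverage with classical large-sample length are known for means and regression coefficients (Romano and Wolf, 2000; Derumigny, Girard and Guyonvarch, 2025). Liu, Mukherjee and Robins (2020), discussing universal inference, raised the analogous problem for functionals with nonparametric nuisance components. Some structural assumption is unavoidable there (Robins and Ritov, 1997).

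The closest finite-sample theory is that of Armstrong and Kolesár (2021), for uncensored normal outcomes with known variance. Conditioning on the covariates, they showed that root-$n$ inference requires outcome smoothness of at least $d/2$. The same barrier governs uniform root-$n$ estimation when the weights are unrestricted (Robins et al., 2009). Efficient balancing methods use Donsker conditions (Hirshberg and Wager, 2021), which for Hölder classes require smoothness above $d/2$. A comparison of two predictors conditions on a two-dimensional profile, so Lipschitz hazards lie exactly on this barrier. Adding one clinical covariate puts them beyond it.

We make three contributions, all for Hölder hazards with known exponent $s\le1$ and known constant. First, we give an explicit limit that is valid at every sample size without a censoring model, an outcome model, or overlap. Second, we show that validity can be combined with efficiency at the $d/2$ barrier under positivity alone, and for all $s>d/4$ at laws with regular densities and weights. The regularity is not assumed for coverage, because the balance it implies is certified from the data. Third, we show that $d/4$ is the exact threshold.

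## 2. Methods

### 2.1. Setting and target estimand

Time is scaled so that the horizon is 1. The profile $Z$ lies in $[0,1]^d$, with the maximum norm. The locked predictions $q_0,q_1\in[0,1]$ are 1-Lipschitz functions of $Z$. The main case is $Z=(q_0,q_1)$, and each clinical anchor adds a coordinate.

We observe independent patients $O_1,\dots,O_n$, each belonging to the target population with known probability $\theta\in(0,1)$. A target patient supplies $Z\sim P_T$. A source patient supplies $Z\sim P_S$ and the *record*
$$\tilde T=\min(T^*,C,1),\qquad \Delta=\mathbf 1\{T^*\le\min(C,1)\},$$
where $T^*>0$ is the event time and $C\ge0$ the censoring time. Write $\lambda(t\mid z)$ for the source event hazard, and
$$m(z)=e^{-\int_0^1\lambda(t\mid z)dt},\qquad G(t\mid z)=P(C\ge t\mid z),\qquad y(t\mid z)=P(\tilde T\ge t\mid z).$$

Fix $\gamma\ge0$ and put
$$\eta=e^{-\gamma},\qquad g(x)=\frac{x}{x+\eta(1-x)},\qquad b=q_1-q_0,\qquad a_0=q_1^2-q_0^2-2\max(b,0).$$
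The outcome *unfavorable* to the candidate is death where $b\ge0$ and survival where $b<0$. Its probability is $x=1-m$ or $x=m$, respectively. Theorem 1 of Choi et al. (2026) then gives the sharp upper endpoint as
$$U=U_\gamma=E_Tf\{Z,m(Z)\},\qquad f(z,m)=a_0(z)+2|b(z)|\,g(x)\in[-1,1].$$
Exchanging the predictors turns $U_\gamma$ into $-L_\gamma$, so it suffices to treat $U$.

**Remark (fixed sample sizes).** Samples of fixed sizes $n_S,n_T$ can be reduced to this scheme. Take $\theta=n_T/(n_S+n_T)$ and $n=\lfloor n_S+n_T-(n_S+n_T)^{2/3}\rfloor$, draw $n$ labels, and fill them from the two samples. Report the limit 1 if either sample runs out. This preserves coverage and discards a vanishing fraction of the data.

### 2.2. Model, validity, and efficiency

The model $\mathcal P$ consists of all laws with $T^*\perp C\mid Z$ in the source, $\int_0^1\lambda(t\mid z)dt<\infty$, and
$$|\lambda(t\mid z)-\lambda(t\mid z')|\le K\|z-z'\|^s\qquad(t\in[0,1],\ z,z'\in[0,1]^d).\tag{1}$$
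Here $s\in(0,1]$ and $K>0$ are known, and we write $K_\gamma=e^\gamma K$. The model places no restriction on $P_S$, $P_T$, or $G$. The following conditions are never used for coverage, and their constants need not be known.

- **(C1) Positivity.** $r=dP_T/dP_S\le B_0$, and $y(1\mid z)\ge\pi>0$ for $P_S$-almost every $z$.
- **(C2) Densities.** $P_S$ and $P_T$ have Lebesgue densities bounded away from zero and infinity.
- **(C3) Weights.** For some $\beta>d/2-s$, the functions $r(\cdot)/G(t\mid\cdot)$ are $\beta$-Hölder, uniformly in $t\in[0,1]$.

Fix $\alpha\in(0,1/2]$. A possibly randomized limit $\overline U$ is *valid* if $P(\overline U\ge U)\ge1-\alpha$ for every $n$ and every $P\in\mathcal P$.

Let $\dot f=\partial f/\partial m$. Under (C1), the nonparametric efficient influence function of $U$ has the usual augmented form (van der Laan and Robins, 2003):
$$\varphi=\frac{\mathbf 1(\text{target})}{\theta}\big[f\{Z,m(Z)\}-U\big]+\frac{\mathbf 1(\text{source})}{1-\theta}\,r(Z)\,\dot f\{Z,m(Z)\}\,\zeta,$$
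$$\zeta=-m(Z)\left\{\frac{\Delta}{y(\tilde T\mid Z)}-\int_0^{\tilde T}\frac{\lambda(t\mid Z)}{y(t\mid Z)}\,dt\right\}.\tag{2}$$
Let $\sigma^2=E\varphi^2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. We call $\overline U$ *efficient at $P$* if it agrees to first order with the oracle Wald limit:
$$\overline U=U+\frac1n\sum_{i=1}^n\varphi(O_i)+\frac{z_\alpha\sigma}{\sqrt n}+o_P(n^{-1/2}).\tag{3}$$

### 2.3. A sharp smoothness threshold

**Theorem 1 (Validity with efficiency).** The limit $\overline U$ of Section 2.6 is valid. It is efficient

(a) at every $P\in\mathcal P$ satisfying (C1), if $s\ge d/2$;

(b) at every $P\in\mathcal P$ satisfying (C1)–(C3), if $d/4<s<d/2$.

**Theorem 2 (Impossibility).** Let $s\le d/4$ and $q_0\not\equiv q_1$. Suppose $P\in\mathcal P$ satisfies (C1) and (C2), and that its hazard is bounded away from zero and satisfies (1) with a constant smaller than $K$. Then no valid limit is efficient at $P$.

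The proofs are in Web Appendices A.4 and A.5. For Lipschitz hazards, the theorems describe the cost of adding anchors.

| Profile | Can a valid limit be efficient? |
|---|---|
| Two predictions ($d=2$) | Yes, at every law satisfying (C1) |
| One anchor ($d=3$) | Yes, under (C1)–(C3) with $\beta>1/2$ |
| Two or more anchors ($d\ge4$) | Not at any law covered by Theorem 2 |

Expansion (3) does not involve $K$. A generous fixed choice of $K$ therefore has no first-order cost.

The threshold has a simple explanation. A typical patient's nearest neighbor is at distance $n^{-1/d}$, so worst-case matching bias has order $n^{-s/d}$. This gives the $d/2$ barrier. Some pairs of patients, however, are as close as $n^{-2/d}$, and their frequencies reveal whether the populations are balanced at those finer scales. Only a bias of order $n^{-2s/d}$ escapes detection.

### 2.4. Relay imputation with right-censored source outcomes

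We generate each target patient's least favorable outcome by joining pieces of source follow-up. Call the source patients *donors*, and give each an independent coin with heads probability $\eta$. A target patient's *run* has weight $w=2|b(Z)|$ and a clock $t\in[0,1)$, initially 0. When offered a donor, the run proceeds as follows.

1. If $\tilde T\le t$, nothing changes.
2. If $t<\tilde T<1$ and $\Delta=0$, the clock moves to $\tilde T$.
3. Otherwise the donor supplies an outcome: death if $\Delta=1$, and survival if $\Delta=0$. An unfavorable outcome ends the run with output 1. A favorable outcome ends it with output 0 if the coin shows heads, and resets the clock to 0 if not.

The clock follows the redistribution-to-the-right principle (Efron, 1967; Taylor, Murray and Hsu, 2002). The coin is rejection sampling, as in the two-coin algorithm of Gonçalves, Łatuszyński and Roberts (2017).

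Patients are arranged in a list. A run *released* at position $p$ is offered the donors after $p$ in order, and has output 1 if the list is exhausted. Different runs share donors. Let $Q_p$ be the total weight of runs that have been released but have not ended by position $p$. For step costs $e_p\ge0$, with $e_p=1$ at the last position, define the observable allowance
$$\mathcal E(\rho,\delta)=\sum_pe_pQ_p+\frac12\left\{(\mathcal V+\rho)\log\frac{\mathcal V+\rho}{\rho\delta^2}\right\}^{1/2},\qquad\mathcal V=\sum_pQ_p^2.\tag{4}$$

To form a *snake list*, order the cells of a regular grid so that consecutive cells share a face. Then list patients by cell, breaking ties by sample order.

For the basic limit, use $\lceil n^{1/d}\rceil$ cells per side and costs $e_p=K_\gamma\|Z_{(p+1)}-Z_{(p)}\|^s$, where $Z_{(p)}$ is the profile at position $p$. Release each of the $N$ target runs at its patient's position, and let $X_j$ be its output. Set
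$$\overline U^{\rm rel}_\alpha=\min\left[1,\ \frac1N\sum_j\{a_0(Z_j)+w_jX_j\}+\frac{\mathcal E(N,\alpha/2)}N+\sqrt{\frac{2\log(2/\alpha)}N}\right],$$
with value 1 if $N=0$.

**Proposition 1 (Relay limit).** The limit $\overline U^{\rm rel}_\alpha$ is valid. Under (C1), $E(\overline U^{\rm rel}_\alpha-U)_+=O(n^{-\min(1/2,\,s/d)})$, uniformly over laws with given $B_0$ and $\pi$.

The proof is in Web Appendix A.1. The relay limit pays for worst-case matching bias, which the next step avoids.

### 2.5. Certifying balance below the matching scale

Let $k_n=\lfloor\min(\log^2n,\ n^{1/60})\rfloor$, and call an integer $k$ *admissible* if $6/\alpha\le k\le k_n$. For such $k$, put
$$h=\lceil(n/k^{60})^{1/d}\rceil^{-1},\qquad J=h^{-d},\qquad n_0=\lfloor n/k\rfloor.$$
Thus $n/k^{60}\le J\le2^dn/k^{60}$. The exponents are chosen to simplify the proofs.

Partition the cube into $J$ cells $c$ of side $h$. Within a cell, source records have event hazard
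$$\lambda_c(t)=E_S\{\lambda(t\mid Z)\mid Z\in c,\ \tilde T\ge t\}.$$
If the conditioning event is null, use the hazard at the cell's center. With $m_c=\exp(-\int_0^1\lambda_c)$, the *coarsened endpoint* is $U^h=E_Tf(Z,m_{c(Z)})$. We bound $|U-U^h|$ using only the first $n_0$ patients.

To *group at size $v$* is to divide the patients in each cell into consecutive groups with sizes in $[v,2v)$, by a rule depending only on their number. A nonempty cell with fewer than $v$ patients forms one *short* group. Group the first $n_0$ patients at size $k^{31}$, and let group $i$ contain $N_i$ target patients.

Group $i$ is *usable at $t$* if it contains two target patients and two source patients with $\tilde T\ge t$. In that case, let $Z,Z'$ be the profiles of its first two targets, and $Z_t,Z_t'$ those of its first two such sources. Let $h_j=2^{-j}h$, and write $\sim_j$ for membership of the same subcell of side $h_j$. Define
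$$H_{i0}=N_i\int_0^1\mathbf 1(i\text{ is not usable at }t)\,dt,$$
$$H_{ij}=N_i\int_{\{t\le1:\ i\text{ is usable at }t\}}\{\mathbf 1(Z\sim_jZ')+\mathbf 1(Z_t\sim_jZ_t')-2\cdot\mathbf 1(Z\sim_jZ_t)\}\,dt\qquad(j\ge1).$$

Let $j^*$ be the least $j\ge1$ with $h_j^s\le1/(k\sqrt n)$. Put $\ell=\log\{(j^*+2)k_n^2\}$, $u_0=1/2$, and $u_j=\min\{1/2,(2^{jd}/n)^{1/2}\}$ for $j\ge1$. Set
$$\hat H_j=\Big\{\sum_i(H_{ij}+u_j|H_{ij}|)+\frac{4k^{31}\ell}{u_j}\Big\}_+,$$
$$\hat B_k=\frac{4K_\gamma}{\theta}\left\{h^s\frac{\hat H_0+\ell}{n_0}+\sum_{j=1}^{j^*}h_j^s\Big(\frac{2^{jd}\hat H_j}{n_0}\Big)^{1/2}+2h_{j^*}^s\right\}+(4K_\gamma+3K_\gamma^2)h^{2s}.\tag{5}$$
We say that $k$ *passes* if $\hat B_k\le(kn)^{-1/2}$.

**Proposition 2 (Balance certificate).** For every $P\in\mathcal P$ and admissible $k$,
$$P(|U-U^h|>\hat B_k)\le k_n^{-2}.$$
In case (a) of Theorem 1, each sufficiently large fixed $k$ passes with probability tending to one. In case (b), so does $k=k_n$.

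The proof is in Web Appendix A.2. Collision statistics and their multiscale use come from distribution testing (Batu et al., 2013; Do Ba et al., 2011). Estimating an approximation error to obtain honest adaptation is an idea from adaptive confidence sets (Robins and van der Vaart, 2006). Dimension four is also critical for Wasserstein confidence sets for a density (Deo and Randrianarisoa, 2023). Here these ideas certify balance between the target population and the source risk sets.

### 2.6. Efficient inference

Divide the patients after the first $n_0$ into $R=k^{14}$ replicates of size $M=\lfloor(n-n_0)/R\rfloor$. In each replicate, form the snake list for the $J$ cells and group at size $k$. Offer each target's run the donors of its own group, in order.

- If the run ends within the group, let $X_j$ be the probability of output 1 given that it ends within the group, computed under a uniformly random reordering of the group's records and fresh coins.
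- Otherwise, release it with its current clock at the group's last position, and let $X_j$ be its eventual output.

Use cost $e_p=0$ for a step within a cell and $e_p=K_\gamma\operatorname{diam}(c\cup c')^s$ for a step from $c$ to $c'$. A replicate with $N$ targets yields the estimate $\hat U=N^{-1}\sum_j\{a_0(Z_j)+w_jX_j\}$ and the allowance $\mathcal E\{J,1/(kR)\}/N$.

Let $\hat\mu$ and $\hat\sigma$ be the sample mean and standard deviation of the $R$ estimates, and let $\hat e$ be the largest allowance. With $z=z_{\alpha-3/k}$ and $\kappa=5\{k/(\theta M)\}^{1/2}$, define
$$\widetilde U_k=\hat\mu+\frac{z\hat\sigma+(1+z)\kappa/k}{\sqrt R}+(1+z)\hat e.\tag{6}$$
Set $\widetilde U_k=1$ if some replicate has fewer than $\theta M/2$ targets.

**Proposition 3 (Inference for the coarsened endpoint).** For every $P\in\mathcal P$ and admissible $k$, $P(\widetilde U_k<U^h)\le\alpha-1/k$. Moreover,
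$$\widetilde U_k=U^h+\frac1n\sum_{i>n_0}\varphi(O_i)+\frac{z_\alpha\sigma}{\sqrt n}+o_P(n^{-1/2})\tag{7}$$
along every admissible sequence $k\to\infty$ in case (a) of Theorem 1, and along $k=k_n$ in case (b).

The proof is in Web Appendix A.3. The limit in Theorem 1 is
$$\overline U=\widetilde U_{\hat k}+\hat B_{\hat k},$$
where $\hat k$ is the largest admissible $k$ that passes. If none passes, use $\overline U^{\rm rel}_{\alpha/2}$ computed from the last $\lceil n/2\rceil$ patients. If no $k$ is admissible, use $\overline U^{\rm rel}_\alpha$ computed from all patients.

### 2.7. Decision summaries

For a prespecified sensitivity grid, examine the values of $\gamma$ in increasing order, and support the candidate until the first nonnegative limit. Because $U_\gamma$ is nondecreasing, false support requires noncoverage at the smallest grid value with $U_\gamma\ge0$. Its probability is therefore at most $\alpha$, without a multiplicity correction. A simultaneous envelope for both endpoints follows by Bonferroni adjustment. Our efficiency statements concern each endpoint at its assigned level.

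## 3. Discussion

For Hölder exponents up to one, guaranteed coverage and efficiency at regular laws are compatible exactly when $s>d/4$. This is half the smoothness needed for root-$n$ inference conditional on the profiles. The gain comes from treating the profiles as a random sample whose fine-scale balance can be checked.

Theorem 1 establishes what is possible and is not a small-sample recommendation. No index is admissible until $n\ge(6/\alpha)^{60}$, so at clinical sample sizes the procedure is the relay limit, which is easy to compute but conservative. We report no numerical study. Efficiency is pointwise, and for $s<d/2$ it cannot be expected uniformly over unrestricted weights (Robins et al., 2009). The bound $\gamma$, condition (1), and conditionally independent censoring remain assumptions. Practical tuning and exponents above one remain open.

## Web Appendix A. Proofs

Below, $C$ denotes a constant that does not depend on $n$ or $k$. We use $\eta\le g'\le e^\gamma$ and $|g''|\le2e^{2\gamma}$.

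A *closer* is a donor with $\tilde T=1$, $\Delta=0$, and a coin showing heads. It ends every run to which it is offered. Under (C1), given either all profiles or all cell memberships, patients are independently closers with probability at least
$$p_0=\eta\pi(1-\theta)/(1-\theta+\theta B_0).$$
The lengths of closer-free stretches in a snake list therefore have geometric tails.

### Web Appendix A.1. Proof of Proposition 1 (Relay Limit)

A record law has *hazard measure* $\Lambda$ if $P(\tilde T\in du,\Delta=1)=P(\tilde T\ge u)\Lambda(du)$ on $(0,1]$. Let $m_\Lambda(t)=\prod_{(t,1]}(1-d\Lambda)$. Let $x(t)$ equal $m_\Lambda(t)$ if survival is unfavorable, and $1-m_\Lambda(t)$ otherwise. The *value* of an ended run is its output. The value of a run with clock $t$ is
$$V_\Lambda(t)=x(t)+(1-\eta)\{1-x(t)\}\,g\{x(0)\}\in[0,1].$$

**Lemma 1.** We have $V_\Lambda(0)=g\{x(0)\}$. Offering a donor with hazard measure $\Lambda$ leaves the expected value unchanged. For hazard functions $\lambda,\lambda'$, the values at any clock differ by at most $e^\gamma\int_0^1|\lambda-\lambda'|$.

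*Proof.* The first claim is the identity $g(x)=x+(1-\eta)(1-x)g(x)$.

For the second, let $m^+$ equal $m_\Lambda(t)$ if $\tilde T\le t$, and $(1-\Delta)m_\Lambda(\tilde T)$ otherwise. Since $dm_\Lambda(u)=m_\Lambda(u)\Lambda(du)$,
$$m^+-m_\Lambda(t)=\int_{(t,1]}m_\Lambda(u)\mathbf 1(\tilde T\ge u)\Lambda(du)-\Delta\mathbf 1(\tilde T>t)m_\Lambda(\tilde T),$$
which has mean zero. After averaging over the coin, an unfavorable outcome has value 1 and a favorable one has value $(1-\eta)g\{x(0)\}$. The new value is thus the same affine function of $m^+$ as $V_\Lambda(t)$ is of $m_\Lambda(t)$.

For the third, let $\omega=\int|\lambda-\lambda'|$. Each of $x(t)$ and $x(0)$ changes by at most $\omega$. The value therefore changes by at most $\omega+(1-\eta)e^\gamma\omega=e^\gamma\omega$. ∎

**Lemma 2.** Attach hazard functions $\lambda_p$ to the positions of a fixed list, with $e^\gamma\int|\lambda_{p+1}-\lambda_p|\le e_p$. Suppose the donors are independent and a donor at $p$ has hazard $\lambda_p$. Suppose also that the runs released at $p$, with their weights and clocks, are determined by the donors up to $p$. Let $V_j$ be the value of run $j$ under the hazard at its release position. Then, for fixed $\rho>0$, with probability at least $1-\delta$,
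$$\Big|\sum_jw_j(X_j-V_j)\Big|\le\mathcal E(\rho,\delta).$$

*Proof.* Pass from $p$ to $p+1$ in two stages. First revalue the unfinished runs under $\lambda_{p+1}$, or set their values to 1 if $p$ is last. This changes their weighted total by at most $e_pQ_p$. Then offer the donor at $p+1$, if there is one. By Lemma 1, this adds a martingale difference lying in a predictable interval of length $Q_p$. The sum in the lemma is therefore within $\sum e_pQ_p$ of a martingale's terminal value $\mathcal M$.

Hoeffding's lemma gives $E\exp(v\mathcal M-v^2\mathcal V/8)\le1$ for every real $v$. Integrating over $v\sim N(0,4/\rho)$, as in de la Peña, Klass and Lai (2004), yields
$$E\left[\Big(\frac{\rho}{\mathcal V+\rho}\Big)^{1/2}\exp\Big(\frac{2\mathcal M^2}{\mathcal V+\rho}\Big)\right]\le1.$$
Markov's inequality completes the proof. ∎

**Coverage.** Condition on all labels and profiles, and take $\lambda_p=\lambda(\cdot\mid Z_{(p)})$. Then $a_0(Z_j)+w_jV_j=f\{Z_j,m(Z_j)\}$. Lemma 2 controls the imputation error with probability $1-\alpha/2$. Hoeffding's inequality, given the labels, controls the average of $f\{Z_j,m(Z_j)\}$ with probability $1-\alpha/2$.

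**Excess length.** Under (C1), $Q_p$ is at most twice the length of the closer-free stretch ending at $p$. Hence $E(Q_p^2\mid\text{profiles})\le C$, and $E\mathcal M^2\le E\mathcal V\le Cn$.

Let the grid have $J$ cells of side $h$. Profiles in cells $i$ steps apart along the snake are at distance at most $(i+1)h$. Therefore
$$\sum_p\|Z_{(p+1)}-Z_{(p)}\|^s\le(n+J)h^s\le Cn^{1-s/d}.$$
The second term of $\mathcal E(N,\alpha/2)$ is at most $(\mathcal V+N)/(\alpha\sqrt N)$, because $\log x\le x$. These bounds give the stated rate on $\{N\ge\theta n/2\}$. The complement has probability at most $e^{-\theta n/8}$, and the excess never exceeds 2. ∎

### Web Appendix A.2. Proof of Proposition 2 (Balance Certificate)

**Step 1. Reduction to imbalance.** For cells with $P_T(c)>0$, put
$$D_c(t)=|E_T\{\lambda(t\mid Z)\mid c\}-\lambda_c(t)|\le Kh^s,\qquad D_c=\int_0^1D_c(t)dt.$$
Let $F(z,A)=f(z,e^{-A})$ for $A\ge0$. The derivative $\partial_AF$ is bounded by $2e^\gamma$. It is $4e^\gamma$-Lipschitz in $z$ and $6e^{2\gamma}$-Lipschitz in $A$.

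For $z\in c$, the cumulative hazards $A(z)=-\log m(z)$ and $A_c=-\log m_c$ differ by at most $Kh^s$. With $z_c$ the center of $c$, it follows that
$$|F\{z,A(z)\}-F(z,A_c)-\partial_AF(z_c,A_c)\{A(z)-A_c\}|\le(4K_\gamma+3K_\gamma^2)h^{2s}.$$
Integrating over the target law gives
$$|U-U^h|\le2e^\gamma\sum_cP_T(c)D_c+(4K_\gamma+3K_\gamma^2)h^{2s}.\tag{8}$$

Let $P_{T,c}$ be the target profile law given $c$. Let $P_{S,c,t}$ be the source profile law given $c$ and $\tilde T\ge t$, when this is defined. Let $I_{cj}(t)$ be the squared Euclidean distance between their probability vectors on the $2^{jd}$ subcells of side $h_j$.

Approximate $\lambda(t\mid\cdot)$ at level $j$ by its values at the subcell centers. Level 0 is constant on $c$. Levels $j$ and $j-1$ differ by at most $Kh_j^s$, and level $j^*$ has error at most $Kh_{j^*}^s$. Telescoping and the Cauchy–Schwarz inequality give
$$D_c(t)\le K\sum_{j=1}^{j^*}h_j^s\{2^{jd}I_{cj}(t)\}^{1/2}+2Kh_{j^*}^s.\tag{9}$$

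**Step 2. Coverage.** Let $\xi_i$ be independent with $|\xi_i|\le A$, and let $0<u\le1/2$. With probability at least $1-e^{-\ell}$,
$$\sum E\xi_i\le\sum(\xi_i+u|\xi_i|)+A\ell/u.\tag{10}$$
Indeed, $x_i=u\xi_i/A$ satisfies $e^{-x_i-x_i^2}\le1-x_i$. Thus $E\exp\sum(Ex_i-x_i-x_i^2)\le1$, and Markov's inequality gives (10).

Apply (10) with $u=1/2$ to $\mathbf 1(\text{target})D_{c(Z)}$ for the first $n_0$ patients. Writing $c(i)$ for the cell of group $i$, we obtain
$$\theta n_0\sum_cP_T(c)D_c\le2\sum_iN_iD_{c(i)}+2Kh^s\ell.\tag{11}$$

Now condition on cells and labels, with expectation $E'$. The groups are independent. Let $\pi_i(t)$ be the conditional probability that group $i$ is usable at $t$. Given also the at-risk indicators at $t$, the four selected profiles are independent, two with law $P_{T,c(i)}$ and two with law $P_{S,c(i),t}$. Hence
$$E'H_{i0}=N_i\int(1-\pi_i),\qquad E'H_{ij}=N_i\int\pi_iI_{c(i)j}\quad(j\ge1).$$
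Bound $D_c(t)$ by $Kh^s$ with weight $1-\pi_i(t)$ and by (9) with weight $\pi_i(t)$. The Cauchy–Schwarz inequality then gives
$$\sum_iN_iD_{c(i)}\le Kh^s\sum_iE'H_{i0}+K\sum_{j=1}^{j^*}h_j^s\Big(2^{jd}n_0\sum_iE'H_{ij}\Big)^{1/2}+2Kn_0h_{j^*}^s.$$
Since $|H_{ij}|\le4k^{31}$, (10) gives $\sum_iE'H_{ij}\le\hat H_j$ for each $j\ge0$, outside an event of probability $e^{-\ell}$. Combining these bounds with (8) and (11) yields $|U-U^h|\le\hat B_k$. The total error probability is at most $(j^*+2)e^{-\ell}=k_n^{-2}$.

**Step 3. Case (a).** We use the following fact.

> **(F)** For any finite Borel measure $\mu$ on the cube, the cell averages of a function in $L_1(\mu)$ converge to it in $L_1(\mu)$ as $h\to0$.

It holds for continuous functions, which are dense, and extends because averaging is a contraction. Lin, Ding and Han (2023) use differentiation of measures in a related way for matching.

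Fix $k$. Since $h^s\le J^{-1/2}\le k^{30}/\sqrt n$, the index $j^*$ is bounded in $n$. Let $d\mu_t=y(t\mid\cdot)\,dP_S$ and $\omega_t=r/y(t\mid\cdot)=dP_T/d\mu_t$. Write $\bar\omega_t$ for the $\mu_t$-cell average of $\omega_t$. Then
$$\sum_cP_T(c)I_{cj}(t)\le\sum_cP_T(c)\|P_{T,c}-P_{S,c,t}\|_1=\int|\omega_t-\bar\omega_t|\,d\mu_t\longrightarrow0.$$
Dominated convergence in $t$ and Markov's inequality give $\sum_iE'H_{ij}=o_P(n)$ for $j\ge1$. The fluctuation about this conditional mean is $O_P(\sqrt n)$. Also $u_j\to0$ and $\ell/u_j=o(n)$. Thus $\hat H_j/n_0=o_P(1)$ for $j\ge1$.

An unusable group has at most one target or at most one closer. Given the cells, a group of size $v$ therefore satisfies
$$EH_{i0}\le1+vP\{\mathrm{Bin}(v,p_0)\le1\}\le C.$$
There are at most $n_0k^{-31}+J\le Cn_0k^{-31}$ groups. Chebyshev's inequality gives $\hat H_0/n_0\le Ck^{-31}+o_P(1)$.

Substituting in (5), $\sqrt n\,\hat B_k\le C/k+o_P(1)$. Every sufficiently large fixed $k$ therefore passes with probability tending to one.

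**Step 4. Case (b).** Let $k=k_n$, and write $\lesssim$ for inequality up to a constant times a power of $\log n$. Replace $\beta$ by $\min(\beta,s)$, which still exceeds $d/2-s$ because $s>d/4$. By (1) and (C1)–(C3), $\omega_t$ is uniformly $\beta$-Hölder and bounded away from zero.

Each level-$j$ subcell has probability at most $C2^{-jd}$ under both $P_{T,c}$ and $P_{S,c,t}$. Their density ratio is $1+O(h^\beta)$. For $j\ge1$, therefore,
$$I_{cj}(t)\le Ch^{2\beta}2^{-jd},\qquad\sum_iE'|H_{ij}|\le Cn_02^{-jd},\qquad\operatorname{Var}'\Big(\sum_iH_{ij}\Big)\lesssim n2^{-jd}.$$

By the definition of $j^*$, $2^{j^*d}\lesssim n^{d/(2s)-1}$, and this exponent is below 1. Thus $j^*=O(\log n)$ and, for large $n$, $u_j=(2^{jd}/n)^{1/2}$ for all $1\le j\le j^*$. It follows that
$$E\hat H_j\lesssim nh^{2\beta}2^{-jd}+(n2^{-jd})^{1/2}.$$
Using $2^{jd}\lesssim1/(nh_j^d)$,
$$E\left\{h_j^s\Big(\frac{2^{jd}\hat H_j}{n_0}\Big)^{1/2}\right\}\lesssim h^{s+\beta}+h_j^s\Big(\frac{2^{jd}}n\Big)^{1/4}\lesssim h^{s+\beta}+n^{-1/2}h^{s-d/4}.$$
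Since $h\lesssim n^{-1/d}$, both terms are $O(n^{-1/2-\epsilon})$ for some $\epsilon>0$. So is $h^{2s}$.

Each cell has expected count at least $k^{59}/C$ among the first $n_0$ patients. Chernoff and union bounds show that, with probability tending to one, no group is short and each contains two targets and two closers. On this event $\hat H_0\lesssim1$. Hence
$$\hat B_k\le C/(k\sqrt n)+O_P(n^{-1/2-\epsilon/2}),$$
and $k_n$ passes with probability tending to one. ∎

### Web Appendix A.3. Proof of Proposition 3 (Inference for the Coarsened Endpoint)

**Step 1. An exactly unbiased version.** Within a replicate, condition on all cells and labels and on the target profiles. The donors are then independent, and those in cell $c$ are identically distributed with hazard $\lambda_c$.

Let $X_j^0=X_j$ if run $j$ ends within its group. Otherwise, let $X_j^0$ be its value under $\lambda_c$ at release. By exchangeability, the replacement made for an ended run is the conditional expectation of its output, given the unordered records of the group and the event of ending. Lemma 1 therefore gives
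$$E\{a_0(Z_j)+w_jX_j^0\}=f(Z_j,m_c)$$
under this conditioning. The $X_j^0$ lie in $[0,1]$ and are conditionally independent across groups.

Put $\xi=N^{-1}\sum_j\{a_0(Z_j)+w_jX_j^0\}$ if $N\ge\theta M/2$, and $\xi=U^h$ otherwise. The $R$ copies of $\xi$ are independent and identically distributed with mean $U^h$.

Given the labels, apply Hoeffding's lemma first to the groups and then to the target profiles. It shows that $\xi-U^h$ is sub-Gaussian with variance parameter at most $6k/(\theta M)$, since $(2k+1)/N$ is at most this when $N\ge\theta M/2$. A sub-Gaussian variable with parameter $v$ has fourth moment at most $16v^2$. Hence $E(\xi-U^h)^4\le\kappa^4$ for every $P\in\mathcal P$.

**Step 2. Coverage.** Let $\bar\xi$ and $\hat\sigma_0$ be the sample mean and standard deviation of these copies, and let $\sigma_0^2=\operatorname{Var}\xi$. Since $\operatorname{Var}(\hat\sigma_0^2)\le\kappa^4/R$, we have $\sigma_0\le\hat\sigma_0+\kappa/k$ except with probability $k^{-10}$. Also,
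$$P\{\sqrt R(U^h-\bar\xi)>z\sigma_0+\kappa/k\}\le1-\Phi(z)+0.8/k.$$
If $\sigma_0\ge\kappa/k^2$, this follows from the Berry–Esseen bound $0.8E|\xi-U^h|^3/(\sigma_0^3\sqrt R)$ (van Beek, 1972). Otherwise, Chebyshev's inequality bounds the left side by $k^{-2}$. Consequently,
$$U^h\le\bar\xi+\{z\hat\sigma_0+(1+z)\kappa/k\}/\sqrt R$$
except with probability $\alpha-2/k$.

Apply Lemma 2 in each replicate, under the conditioning of Step 1 and with the cell hazards. Except with probability $1/k$, we have $|\hat U-\xi|\le\hat e$ in all replicates whenever each has $N\ge\theta M/2$. Then $|\hat\mu-\bar\xi|\le\hat e$ and $|\hat\sigma-\hat\sigma_0|/\sqrt R\le\hat e$. Comparison with (6) proves the coverage claim.

**Step 3. The allowances are negligible.** In case (a), condition on the cells. If $Q_p>0$, the closer-free stretch ending at $p$ contains a whole group. It therefore has length at least $k$ or contains the first position of a cell. A maximal closer-free stretch of length $v$ contributes at most $4v^3$ to $\mathcal V$. Geometric tails give
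$$E\mathcal V\le CMk^2(1-p_0)^k+CJ\le CJ,$$
where we used $M/J\le k^{60}$. The distance bound in Web Appendix A.1 gives
$$E\sum_pe_pQ_p\le C(1+Jh^s)\le C\sqrt J.$$
The second term of (4) is at most $C(\mathcal V+J)(\log k/J)^{1/2}$. Hence $E\mathcal E\le C(J\log k)^{1/2}$.

In case (b), each cell has expected count at least $k^{46}/C$ in each replicate. Since $k=k_n$ has order $\log^2n$, with probability tending to one no group is short and all groups contain a closer. No run is then released, and $\mathcal E\le C(J\log k)^{1/2}$ again.

In both cases, all replicates have $N\ge\theta M/2$ with probability tending to one. Bounding the maximum allowance by the sum,
$$\hat e=O_P\{R(J\log k)^{1/2}/M\}=O_P\{k^{-2}(\log k/n)^{1/2}\}=o_P(n^{-1/2}).$$
Also $\kappa/(k\sqrt R)=O\{(kn)^{-1/2}\}$.

**Step 4. Linearization within a group.** Consider $\nu\ge1$ donors in cell $c$, and put $y_c(t)=P_S(\tilde T\ge t\mid c)\ge\pi$. Define $\zeta_c$ by (2), with $m_c,\lambda_c,y_c$ in place of $m,\lambda,y$. It has mean zero and is uniformly bounded, because $\int\lambda_c\le1/\pi$. Let $\bar\zeta$ be its average over the donors. We claim that, for a target in this group,
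$$E\{a_0(Z_j)+w_jX_j^0-f(Z_j,m_c)-\dot f(Z_j,m_c)\bar\zeta\}^2\le C/\nu^2.\tag{12}$$

Let $\hat S$ be the donors' Kaplan–Meier curve and $\hat m=\hat S(1)$. Except with exponentially small probability in $\nu$, the run ends within the group and at least $\pi\nu/2$ donors are observed survivors. Fix records with that many survivors.

Consider a run that draws these records with replacement, with fresh coins. Apply Lemma 1 to their empirical law, whose hazard measure is the Nelson–Aalen estimator. Bounded martingale convergence shows that the output has mean $g(\hat x)$, where $\hat x$ is $\hat m$ or $1-\hat m$ as appropriate.

Each draw is a closer with probability at least $p=\pi\eta/2$. The probability of drawing some donor twice before the run ends is therefore at most
$$\sum_{i\ge1}(1-p)^{i-1}(i-1)/\nu\le1/(p^2\nu).$$
Without a repetition, the run can be coupled to agree with a randomly ordered run that ends within the group. Conditioning on ending changes its output probability by at most a further $1/(p^2\nu)$. Hence $E\{X_j^0-g(\hat x)\}^2\le C/\nu^2$.

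Next let $S(t)=\exp(-\int_0^t\lambda_c)$, let $Y(t)$ be the number at risk, and let $\mathcal N$ be the compensated count of deaths. On $\{Y(1)>0\}$, the Duhamel identity (Andersen et al., 1993, Section IV.3) states that
$$\hat S(t)-S(t)=-S(t)\int_0^t\frac{\hat S(u-)}{S(u)}\frac{\mathbf 1\{Y(u)>0\}}{Y(u)}\,d\mathcal N(u).$$
Here $Y(u)$ is binomial with success probability $y_c(u)\ge\pi$, and $d\langle\mathcal N\rangle=Y\lambda_c\,du$. The martingale isometry first gives $E\{\hat S(t)-S(t)\}^2\le C/\nu$.

Now compare the identity at $t=1$ with $\bar\zeta=-m_c\int_0^1d\mathcal N/(\nu y_c)$. Where $Y(u)\ge\pi\nu/2$, the integrands differ by at most
$$C\nu^{-1}\{|\hat S(u-)-S(u)|+|Y(u)/\nu-y_c(u)|\}.$$
The complementary event has exponentially small probability. A second use of the isometry gives $E(\hat m-m_c-\bar\zeta)^2\le C/\nu^2$. This remainder is bounded and $E\bar\zeta^4\le C/\nu^2$, so $E(\hat m-m_c)^4\le C/\nu^2$. Taylor expansion of $g$ proves (12).

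**Step 5. Linearization within a replicate.** Define
$$\mu_c=\frac{\theta}{1-\theta}E_S\{r(Z)\dot f(Z,m_c)\mid c\}.$$
For group $i$ in cell $c$, let
$$\Xi_i=\sum_{\text{targets }j}\{a_0(Z_j)+w_jX_j^0-f(Z_j,m_c)\}-\mu_c\sum_{\text{donors}}\zeta_c.$$
Given the cells, the $\Xi_i$ are independent, centered, and bounded by $Ck$. Short groups contribute at most $CJk^2=o(M)$ to the variance of their sum.

Consider any other group, with $\nu$ donors. Except with probability at most $e^{-p_0k/8}$, we have $\nu\ge p_0k/2$. On that event, (12) bounds the second moment of $\Xi_i$, given also the labels and target profiles, by
$$\frac C\nu\Big\{\sum_j\dot f(Z_j,m_c)-\nu\mu_c\Big\}^2+\frac{Ck^2}{\nu^2}.$$
Given only the cells, the expression in braces is a sum of fewer than $2k$ independent, bounded, centered terms. Hence $E\Xi_i^2\le C$, and these groups contribute at most $CM/k=o(M)$.

It remains to remove the cells. First, $f(z,m_{c(z)})\to f\{z,m(z)\}$ uniformly. Second, (F) gives $\mu_{c(Z)}\to\theta r(Z)\dot f\{Z,m(Z)\}/(1-\theta)$ in $L_1(P_S)$. Third,
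$$E_S|\zeta_{c(Z)}-\zeta|\le Ch^s+C\int_0^1\{\lambda(t\mid0)+K\}\,E_S|y_{c(Z)}(t)-y(t\mid Z)|\,dt\longrightarrow0,$$
by (F) and dominated convergence. All these variables are uniformly bounded, so they also converge in $L_2$. The corresponding sums over patients have independent centered terms. Therefore
$$E\Big[\sum_j\{a_0(Z_j)+w_jX_j^0-U^h\}-\theta M\bar\varphi\Big]^2=o(M),$$
where $\bar\varphi$ is the average of $\varphi$ over the replicate.

Now divide by $N\sim\mathrm{Bin}(M,\theta)$. On $\{N\ge\theta M/2\}$, the term $(\theta M/N-1)\bar\varphi$ has second moment $O(M^{-2})$. The complement has exponentially small probability. Thus $\xi-U^h-\bar\varphi$ has second moment $o(1/M)$. By Step 1, its mean is exactly zero.

Averaging over independent replicates and using $RM/n\to1$ gives
$$\bar\xi=U^h+n^{-1}\sum_{i>n_0}\varphi(O_i)+o_P(n^{-1/2}).$$
Since $\sqrt M\bar\varphi$ has variance $\sigma^2$ and bounded fourth moment, also $\sqrt M\hat\sigma_0\to\sigma$ in probability. Steps 2 and 3, with $z\to z_\alpha$, now give (7). ∎

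### Web Appendix A.4. Proof of Theorem 1 (Validity With Efficiency)

If no index is admissible, validity is Proposition 1. Otherwise, by Proposition 2, $|U-U^h|\le\hat B_k$ for all admissible $k$, except with probability $1/k_n$.

The event $\{\hat k=k\}$ depends only on certificates with indices at least $k$. It therefore depends only on the first $\lfloor n/k\rfloor$ patients, and is independent of $\widetilde U_k$. Given this event, Proposition 3 bounds the probability of $\widetilde U_k<U^h$ by $\alpha-1/k\le\alpha-1/k_n$. The event that no index passes is independent of the last $\lceil n/2\rceil$ patients. Given that event, the error probability is at most $\alpha/2\le\alpha-1/k_n$. Adding the certificate error proves validity.

For efficiency in case (a), Proposition 2 gives $\hat k\to\infty$ in probability. Choose deterministic $\underline k_n\to\infty$ with $P(\hat k\ge\underline k_n)\to1$. Since (7) holds along every admissible sequence tending to infinity, the probability that its remainder exceeds $\epsilon/\sqrt n$ tends to zero uniformly over $\underline k_n\le k\le k_n$. That remainder is independent of $\{\hat k=k\}$, so (7) holds at $\hat k$. In case (b), the same conclusion follows from $P(\hat k=k_n)\to1$.

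With probability tending to one, $|U-U^h|\le\hat B_{\hat k}\le(\hat kn)^{-1/2}$ at the selected index. Kolmogorov's maximal inequality gives $n^{-1}\sum_{i\le n/\hat k}\varphi(O_i)=o_P(n^{-1/2})$. Together these turn (7) into (3). ∎

### Web Appendix A.5. Proof of Theorem 2 (Impossibility)

We perturb the target distribution and the source hazard with common random signs, following the mixture method of Robins and Ritov (1997) and Robins et al. (2009). The positive constants $c_0,c_1,\dots$ and $C$ below do not depend on $\delta$.

**Step 1. Alternatives.** Choose a subcube on which $b$ is bounded away from zero. There $\dot f\{z,m(z)\}$ has a constant sign $\varsigma$ and is also bounded away from zero. Fix $\delta\in(0,1)$ and set $h^s=\delta/\sqrt n$. For large $n$, place at least $c_1h^{-d}$ disjoint boxes in the subcube, each the union of two cubes $A_i,A_i'$ of side $h$. Define
$$\chi_i=\frac{P_T(A_i')\mathbf 1_{A_i}-P_T(A_i)\mathbf 1_{A_i'}}{P_T(A_i\cup A_i')},\qquad\psi_i(z)=\varsigma c_0\operatorname{dist}(z,\mathbb R^d\setminus A_i)^s.$$

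For signs $\varepsilon_i=\pm1$, define $P_\varepsilon$ by two changes to $P$.

- Multiply the target density by $1+\sum\varepsilon_i\chi_i$.
- Multiply the source conditional survival function at $t\le1$ by $1+t\psi(z)$, where $\psi=\sum\varepsilon_i\psi_i$.

The new hazard is $\lambda-\psi/(1+t\psi)$. For large $n$ it is positive, and its Hölder constant exceeds that of $\lambda$ by at most $8c_0$. A small fixed $c_0$ therefore ensures $P_\varepsilon\in\mathcal P$.

**Step 2. Separation.** Taylor expansion in $m$ gives
$$U(P_\varepsilon)-U(P)=\sum_i\int\chi_i\psi_i\,m\dot f\,dP_T+\sum_i\varepsilon_iv_i+O(h^{2s}),$$
with deterministic $v_i=O(h^d)$. By (C2), $\chi_i$ is bounded below by a positive constant on $A_i$, and the first sum is at least $2c_2h^s$.

Under independent uniform signs, the second sum has standard deviation $O(h^{d/2})$. This is $O(h^{2s})$ because $d\ge4s$. Hence $U(P_\varepsilon)\ge U(P)+c_2\delta/\sqrt n$ with probability tending to one.

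**Step 3. Indistinguishability.** The likelihood ratio of a single patient is affine in the sign of that patient's box, and averages to 1 over that sign. The mixture of the laws $P_\varepsilon^n$ therefore agrees with $P^n$ on the event that no box contains two patients. Their total variation distance is at most the $P^n$-probability of the complement, which is at most
$$Cn^2h^d\le Cn^2h^{4s}=C\delta^4.$$

A valid limit covers under every $P_\varepsilon$. Steps 2 and 3 thus imply
$$\liminf_nP\{\overline U\ge U(P)+c_2\delta/\sqrt n\}\ge1-\alpha-C\delta^4.$$
The assumptions ensure $\sigma>0$. If (3) held, the probability on the left would converge to $\Phi(z_\alpha-c_2\delta/\sigma)$. For small $\delta$, this is at most $1-\alpha-c_3\delta$, a contradiction. ∎
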